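# Global Convergence of Autoregressive Variational Inference beyond Log-Concavity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variational inference with autoregressive flows minimizes the reverse Kullback–Leibler (KL) divergence over triangular transport maps. The problem is convex for log-concave targets and nonconvex in general. We study it over all monotone triangular maps, for smooth targets on a cube in $\mathbb R^d$, in the two standard parameterizations. When each layer conditions on earlier samples, layerwise proximal descent with small steps reaches accuracy $\varepsilon$ in training time $\widetilde O((d+\log(1/\varepsilon))/\alpha)$, where $\alpha$ is a log-Sobolev constant of the target's one-dimensional conditionals. This covers spin systems at every fixed temperature, including ones on which Langevin dynamics mixes exponentially slowly. When each layer conditions on earlier noise variables, proximal gradient descent converges linearly for every smooth target, but no polynomial bound holds. We construct targets with dimension-free log-Sobolev constants and polynomial smoothness on which it stalls at constant KL divergence for time $d^{\Omega(\log d)}$. The two parameterizations represent the same laws, so the separation is due to optimization alone.

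## 1 Introduction

Variational inference (VI) approximates a density $\pi\propto e^{-U}$ by minimizing $\mathrm{KL}(\rho\,\|\,\pi)$ over a family of laws $\rho$. Triangular transports of Gaussian noise, also called autoregressive flows, form one of the most expressive families [1, 2, 3, 4]. Autoregressive families are also used for state-space models [5] and in statistical mechanics [6]. The Knothe–Rosenblatt construction represents every density by such a transport. With unrestricted layers, the only remaining issue is whether training finds it.

A triangular transport of $Z\sim\mathcal N(0,I_d)$ can be written in two ways:
$$
X_k=T_k(Z_{<k},Z_k)\qquad\text{or}\qquad X_k=M_k(X_{<k},Z_k),\qquad k=1,\dots,d.
$$
Each layer is nondecreasing in its last argument. The first form conditions on the noise, as in inverse autoregressive flows (IAF) [3]. The second conditions on the sample, as in masked autoregressive flows (MAF) [4]. We use these names for arbitrary monotone layers.

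For log-concave targets, the objective is convex in $T$ [7, 2]. Convexity also underlies the global rates known for Gaussian [8, 9], mean-field [10, 11], star-structured [12] and radial [13] VI. Baptista, Marzouk and Zahm [14] exclude spurious local minima when a triangular map is fitted to samples by maximum likelihood. That objective separates across layers, whereas the reverse KL divergence couples them through $U$. This leaves the following question.

> *Does local descent over autoregressive flows reach a target that is not log-concave, and is the training time polynomial in the dimension?*

Without the triangular constraint, the gradient flow is the Fokker–Planck equation of Langevin dynamics [15], and a log-Sobolev inequality (LSI) for $\pi$ gives exponential convergence. The constraint replaces each component of the gradient by a conditional expectation. An LSI for $\pi$ gives no direct lower bound on the size of this projection.

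Autoregressive VI can be viewed as entropy-regularized control with horizon $d$ [16]. For discounted control, Zhu, Gao and Li [17] prove convergence of Wasserstein policy gradient by combining monotone value improvement, a KL formula for the Bellman residual, and an LSI at each state. We use these three ingredients in Section 4. Their global rate deteriorates exponentially with the range of the value function, which is typically of order $d$ here, so a polynomial bound needs a further argument.

**Contributions.** To our knowledge, these are the first global rates for reverse-KL minimization over triangular maps without log-concavity.

- *Nearly linear training time for MAF.* If the conditionals of $\pi$ satisfy an LSI, the training time is nearly linear in $d$ (Theorem 1). No functional inequality for $\pi$ itself is needed.
- *Global linear convergence for IAF.* Proximal gradient descent converges linearly for every smooth target. Its rate is controlled by the Lipschitz constant of a triangular transport to $\pi$ (Theorem 2).
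- *A superpolynomial separation.* IAF training can stall for time $d^{\Omega(\log d)}$ from a warm start at which MAF training and Langevin dynamics both converge at dimension-free rates (Theorem 3).

All results concern exact updates in function space. They bound the length of training, not the cost of computing an update.

**Organization.** Section 2 defines the updates and assumptions. Section 3 proves two one-dimensional proximal estimates. Sections 4 and 5 give the convergence results, and Section 6 gives the lower bound. Appendix A collects elementary facts.

## 2 Model Setup and Training Dynamics

### 2.1 Triangular Maps and the Objective

Let $I$ be a compact interval, and let $\pi\propto e^{-U}$ on $I^d$ with $U\in C^2(I^d)$. Write $\pi_k(\cdot\mid x_{<k})$ for the conditional density of coordinate $k$ given the earlier coordinates. Let $\gamma$ be the standard normal law on $\mathbb R$, with density $\varphi$ and entropy $c_0:=-\int\varphi\log\varphi$.

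Let $\mathcal Q\subset L^2(\gamma)$ be the closed convex set of nondecreasing functions $q:\mathbb R\to I$. The map $q\mapsto q_\#\gamma$ is an isometry from $\mathcal Q$ onto the laws on $I$ with the Wasserstein distance $W_2$. With $q'$ the almost-everywhere derivative, set
$$
H(q):=-\int\log q'\,d\gamma,\qquad
P_\eta(y):=\operatorname*{arg\,min}_{q\in\mathcal Q}\Big\{H(q)+\frac1{2\eta}\|q-y\|_{L^2(\gamma)}^2\Big\},
$$
and put $H=+\infty$ outside $\mathcal Q$. The function $H$ is convex and lower semicontinuous, and $H(q)-c_0$ is the negative entropy of $q_\#\gamma$ (Appendix A.1).

A map $Y$ is *triangular* if $Y_k$ depends only on $z_{\le k}$ and is nondecreasing in $z_k$. If also $\partial_kY_k>0$ almost everywhere for each $k$, then for every density $\mu$,
$$
\mathrm{KL}(\operatorname{Law}Y(Z)\,\|\,\mu)=F_\mu(Y):=\mathbb E\Big[-\log\mu(Y(Z))-\sum_{k}\log\partial_kY_k(Z)\Big]-dc_0. \tag{1}
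$$
Let $\mathcal T$ be the set of triangular maps into $I^d$, with the norm $\|T\|^2=\mathbb E|T(Z)|^2$. The IAF objective is $F:=F_\pi$ on $\mathcal T$. It is infinite if some $\partial_kT_k$ vanishes with positive probability.

### 2.2 The Updates

In both parameterizations, we measure a change of a layer by the mean squared displacement of its output, with its inputs held fixed. All layers are updated simultaneously.

For IAF, we take a gradient step on the potential and a proximal step on the log-determinant, as in [9, 18]:
$$
T_k^+(z_{<k},\cdot)=P_\eta\big((T_k-\eta g_k)(z_{<k},\cdot)\big),\qquad
g_k:=\mathbb E[\partial_kU(T(Z))\mid Z_{\le k}]. \tag{IAF}
$$

For MAF, let
$$
C_k(x_{\le k}):=\mathbb E\Big[U(X)-\sum_{j>k}\log\partial_zM_j(X_{<j},Z_j)\Big],
$$
where $X$ starts with $x_{\le k}$ and is completed by the current layers. Each layer takes a proximal step with the other layers frozen:
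$$
M_k^+(x_{<k},\cdot)=\operatorname*{arg\,min}_{q\in\mathcal Q}\Big\{\int C_k(x_{<k},q)\,d\gamma+H(q)+\frac1{2\eta}\|q-M_k(x_{<k},\cdot)\|^2_{L^2(\gamma)}\Big\}. \tag{MAF}
$$
The step splits over prefixes $x_{<k}$ because their law does not depend on $M_k$. We impose it at every prefix. It is a finite-horizon form of the statewise Wasserstein proximal update [19].

The same layerwise rule can be applied to IAF:
$$
T_k^+(z_{<k},\cdot)=\operatorname*{arg\,min}_{q\in\mathcal Q}\Big\{\mathbb E\big[U(T_{<k},q(Z_k),T_{>k})\mid Z_{<k}=z_{<k}\big]+H(q)+\frac1{2\eta}\|q-T_k(z_{<k},\cdot)\|^2_{L^2(\gamma)}\Big\}. \tag{IAF$'$}
$$
Our lower bound covers both IAF updates, so the separation does not come from the choice between explicit and implicit steps. Superscripts count iterations, and $n\eta$ is the *training time*.

### 2.3 Assumptions

A density $p$ satisfies $\mathrm{LSI}(\alpha)$ if $\int g^2\log g^2\,dp\le\frac2\alpha\int|\nabla g|^2\,dp$ for all Lipschitz $g$ with $\int g^2\,dp=1$. We use three classical facts [20].

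- **(F1)** A $\lambda$-Lipschitz image of $\gamma$ satisfies $\mathrm{LSI}(\lambda^{-2})$.
- **(F2)** If $p$ satisfies $\mathrm{LSI}(\alpha)$ and $\tilde p\propto e^wp$, then $\tilde p$ satisfies $\mathrm{LSI}(\alpha e^{-\operatorname{osc}w})$, where $\operatorname{osc}w=\sup w-\inf w$.
- **(F3)** Products of laws satisfying $\mathrm{LSI}(\alpha)$ satisfy $\mathrm{LSI}(\alpha)$.

The first assumption is used for MAF and the second for IAF.

**Assumption 1 (Conditional LSI).** Every $\pi_k(\cdot\mid x_{<k})$ satisfies $\mathrm{LSI}(\alpha)$.

**Assumption 2 (Smoothness and triangular transport).** The Hessian satisfies $\|\nabla^2U\|_{\rm op}\le L$. Moreover, $\pi=S_\#\mu$, where $\mu$ is a $1$-strongly log-concave positive density on a product $D$ of open intervals, and $S:D\to\operatorname{int}I^d$ is a $\Lambda$-Lipschitz triangular $C^1$ diffeomorphism.

Assumption 2 holds for every $U\in C^2(I^d)$ with some finite constants. Indeed, the map of conditional distribution functions is $C^1$ on $I^d$ with positive diagonal derivatives, so its inverse is Lipschitz. Composing this inverse with the normal distribution function in each coordinate gives $S$ for Gaussian $\mu$. For an $\alpha$-strongly log-concave target, a dilation gives $\Lambda^2=1/\alpha$.

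**Example 1 (Bounded influence).** Let $I=[-1,1]$, and suppose that changing one coordinate changes $U$ by at most $\beta$. Then $\log\pi_k(\cdot\mid x_{<k})$ has oscillation at most $\beta$. The uniform law on $I$ is a $1$-Lipschitz image of $\gamma$, so Assumption 1 holds with $\alpha=e^{-\beta}$.

For $U(x)=-\sum_{i<j}J_{ij}x_ix_j$, one may take $\beta=2\max_i\sum_j|J_{ij}|$. This includes bounded-degree spin glasses with bounded couplings and the Curie–Weiss model $J_{ij}=J/d$. For large fixed $J$, the latter is bimodal and its joint LSI constant is $e^{-\Omega(d)}$.

## 3 One-Dimensional Proximal Estimates

The first lemma is a dual form of hypercontractivity for the Hopf–Lax semigroup. It needs no regularity of the density $p$, which matters because we have no bounds on the derivatives of $C_k$.

**Lemma 1 (Proximal contraction).** *Let $p$ be a density on $I$, let $\mathrm{KL}(\nu\,\|\,p)<\infty$, and let $\eta>0$. The functional*
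$$
\mathcal J(\sigma):=\mathrm{KL}(\sigma\,\|\,p)+\frac1{2\eta}W_2^2(\sigma,\nu)
$$
*has a unique minimizer $\nu^+$, and $\mathrm{KL}(\nu^+\|\,p)\le\mathrm{KL}(\nu\,\|\,p)$. If $p$ satisfies $\mathrm{LSI}(\alpha)$, then*
$$
\mathrm{KL}(\nu^+\|\,p)\le\frac{\mathrm{KL}(\nu\,\|\,p)}{1+\alpha\eta}.
$$

*Proof.* The laws on $I$ form a weakly compact set. On it, $\mathcal J$ is lower semicontinuous, and strictly convex under mixtures where finite. This gives the unique minimizer, and $\mathcal J(\nu^+)\le\mathcal J(\nu)$ gives the first inequality.

For $f\in C(I)$, let $Q_\eta f(x):=\min_{y\in I}\{f(y)+(x-y)^2/(2\eta)\}$. Kantorovich duality gives
$$
\frac1{2\eta}W_2^2(\sigma,\nu)=\sup_{f\in C(I)}\Big\{\int Q_\eta f\,d\nu-\int f\,d\sigma\Big\}.
$$
The expression in braces is concave and continuous in $f$. Sion's minimax theorem and the Gibbs variational principle therefore give
$$
\min\mathcal J=\sup_{f\in C(I)}\Big\{\int Q_\eta f\,d\nu-\log\int e^f\,dp\Big\}.
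$$
Set $b:=1+\alpha\eta$. For an absolutely continuous law satisfying $\mathrm{LSI}(\alpha)$, the theorem of Bobkov, Gentil and Ledoux [21] states that $\|e^{Q_\eta f}\|_{L^b(p)}\le\|e^f\|_{L^1(p)}$. To apply it on $\mathbb R$, extend $f$ by its endpoint values, which leaves $Q_\eta f$ unchanged on $I$. The Gibbs principle then gives
$$
\int Q_\eta f\,d\nu\le\frac1b\mathrm{KL}(\nu\,\|\,p)+\frac1b\log\int e^{bQ_\eta f}dp\le\frac1b\mathrm{KL}(\nu\,\|\,p)+\log\int e^f\,dp.
$$
Hence $\mathrm{KL}(\nu^+\|\,p)\le\min\mathcal J\le\mathrm{KL}(\nu\,\|\,p)/b$. ∎

The second lemma is a maximum principle, proved by the usual truncation argument.

**Lemma 2 (Nonexpansiveness in the sup norm).** *For all $y,\tilde y\in L^2(\gamma)$, we have $\|P_\eta(y)-P_\eta(\tilde y)\|_\infty\le\|y-\tilde y\|_\infty$.*

*Proof.* Assume $c:=\|y-\tilde y\|_\infty<\infty$. Let $q:=P_\eta(y)$, $\tilde q:=P_\eta(\tilde y)$ and $w:=(q-\tilde q-c)_+$. The functions $q-w=\min\{q,\tilde q+c\}$ and $\tilde q+w=\max\{\tilde q,q-c\}$ belong to $\mathcal Q$. At almost every point, their derivatives are $q'$ and $\tilde q'$ in some order. Thus $H(q-w)+H(\tilde q+w)=H(q)+H(\tilde q)$. Pointwise,
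$$
(q-w-y)^2+(\tilde q+w-\tilde y)^2-(q-y)^2-(\tilde q-\tilde y)^2=-2w\,(c-y+\tilde y)\le0.
$$
The new pair therefore does not increase the sum of the two proximal objectives. Uniqueness of the minimizers forces $w=0$. Exchanging $y$ and $\tilde y$ completes the proof. ∎

## 4 Global Convergence of MAF Training

### 4.1 Main Convergence Result for MAF

Let $\rho$ be the law generated by $M$, with conditionals $\rho_k(\cdot\mid x_{<k})=M_k(x_{<k},\cdot)_\#\gamma$. Define the *conditional gaps*
$$
G_k(x_{<k}):=\mathrm{KL}\big(\rho(dx_{\ge k}\mid x_{<k})\,\big\|\,\pi(dx_{\ge k}\mid x_{<k})\big),\qquad E_k:=\sup_{x_{<k}}G_k(x_{<k}).
$$
We set $G_{d+1}=E_{d+1}=0$. Note that $E_1=\mathrm{KL}(\rho\,\|\,\pi)$.

**Theorem 1 (Nearly linear training time).** *Let Assumption 1 hold, and suppose that $E_k^0\le B$ for all $k$, with $B\ge2$. For any $\eta>0$, set*
$$
\theta:=\frac{\alpha\eta}{e+\alpha\eta},\qquad N:=d\,\big\lceil\theta^{-1}\log(dB)\big\rceil.
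$$
*Along (MAF), $\mathrm{KL}(\rho^n\|\,\pi)$ is nonincreasing, and*
$$
\mathrm{KL}(\rho^n\|\,\pi)\le2^d(1-\theta/2)^{n-N}\qquad\text{for all }n\ge N. \tag{2}
$$
*In particular, for every $\eta\le1/\alpha$ and $\varepsilon\in(0,1)$, accuracy $\varepsilon$ is reached in training time*
$$
O\Big(\frac{d\log(dB)+\log(1/\varepsilon)}{\alpha}\Big).
$$

The implied constant is universal. By lower semicontinuity of KL, the time bound passes to every weak limit of $\rho^{\lfloor t/\eta\rfloor}$ as $\eta\downarrow0$.

In Example 1, the uniform initialization has $E_k^0\le\operatorname{osc}U\le\beta d$. For fixed $\beta$, the training time is therefore $O(d\log d+\log(1/\varepsilon))$, regardless of phase transitions.

### 4.2 Proof of Theorem 1

**Proof strategy.** Layer $k$ descends toward its target conditional, tilted by the gap of the later layers. This tilt may initially make the LSI constant exponentially small. However, no conditional gap ever increases, and the last layer has no tilt. Once the layers after $k$ have gap at most one, layer $k$ has an LSI constant of at least $\alpha/e$. A region of fast convergence thus spreads from the last layer to the first.

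The next lemma is the finite-horizon counterpart of the one-step comparison in [17].

**Lemma 3 (One-step comparison).** *Let Assumption 1 hold, and suppose that all $E_k$ are finite. Then (MAF) is well defined, and for every $k$:*

1. *$G_k^+\le G_k$ at every prefix;*
2. *if $E_{k+1}\le1$, then $E_k^+\le(1-\theta)E_k+\theta E_{k+1}$.*

*Proof.* Fix $x_{<k}$ and omit it from the notation. Define
$$
c_k:=-\log\int e^{-G_{k+1}}\,d\pi_k\in[0,E_{k+1}],\qquad p_k:=e^{c_k-G_{k+1}}\pi_k.
$$
For every law $\sigma$ on $I$,
$$
\mathrm{KL}(\sigma\,\|\,\pi_k)+\int G_{k+1}\,d\sigma=\mathrm{KL}(\sigma\,\|\,p_k)+c_k. \tag{3}
$$
By the chain rule for KL, the left side equals $G_k$ when $\sigma=\rho_k$.

Formula (1), applied to the coordinates after $k$, shows that $C_k$ equals $G_{k+1}-\log\pi_k$ up to a term independent of $x_k$. Hence the objective in (MAF), written in terms of $\sigma=q_\#\gamma$, is $\mathrm{KL}(\sigma\,\|\,p_k)+W_2^2(\sigma,\rho_k)/(2\eta)$ plus a constant. Lemma 1 gives its unique minimizer $\rho_k^+$, which is Borel in the prefix by Appendix A.2.

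We prove part 1 by backward induction, starting from $G_{d+1}^+=G_{d+1}=0$. If $G^+_{k+1}\le G_{k+1}$, the chain rule and (3) give
$$
G_k^+=\mathrm{KL}(\rho_k^+\|\,\pi_k)+\int G^+_{k+1}\,d\rho_k^+\le\mathrm{KL}(\rho_k^+\|\,p_k)+c_k. \tag{4}
$$
By Lemma 1, this is at most $\mathrm{KL}(\rho_k\,\|\,p_k)+c_k=G_k$.

If $E_{k+1}\le1$, then $p_k$ satisfies $\mathrm{LSI}(\alpha/e)$ by (F2). Lemma 1 and (4) now give
$$
G_k^+\le(1-\theta)(G_k-c_k)+c_k\le(1-\theta)E_k+\theta E_{k+1}.
$$
Taking the supremum over prefixes proves part 2. ∎

*Proof of Theorem 1.* By Lemma 3, each $E_k^n$ is nonincreasing in $n$ and at most $B$. Let $m:=N/d$. We claim that
$$
E_k^n\le\frac{d-k+1}{d}\qquad\text{for all }n\ge(d-k+1)m. \tag{5}
$$
This is trivial for $k=d+1$. Suppose it holds for $k+1$, and set $n_0:=(d-k)m$. Part 2 of Lemma 3 then applies to layer $k$ at every $n\ge n_0$, so
$$
E_k^n\le(1-\theta)^{n-n_0}B+\frac{d-k}{d}.
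$$
The first term is at most $1/d$ once $n\ge n_0+m$. This proves (5).

For $n\ge N$, all gaps are at most one, so part 2 applies to every layer. Let $u^n:=\max_{k\le d}2^{k-d}E_k^n$. Then $u^N\le1$ and
$$
u^{n+1}\le(1-\theta)u^n+\tfrac\theta2u^n.
$$
Since $E_1^n\le2^du^n$, this proves (2). The time bound follows from $\eta/\theta=\eta+e/\alpha$. ∎

**Remark 1 (Markov families).** Suppose that $\pi_k$ and $\rho_k^0$ depend only on the preceding $w$ coordinates. By backward induction, so does $G_k$, and hence so does the updated conditional. Theorem 1 therefore also gives global convergence within the Markov variational family of order $w$, as used for state-space models.

## 5 Global Convergence of IAF Training

### 5.1 Main Convergence Result for IAF

**Theorem 2 (Global linear convergence).** *Let Assumption 2 hold, let $F(T^0)<\infty$, and let $0<\eta\le1/L$. The iterates of (IAF) satisfy*
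$$
F(T^n)\le\Big(1+\frac{\eta}{2\Lambda^2}\Big)^{-n}F(T^0).
$$

Thus every fixed point with finite objective represents the target exactly. For $\alpha$-strongly log-concave targets and $\eta=1/L$, the bound recovers the convex complexity $O((L/\alpha)\log(F(T^0)/\varepsilon))$.

### 5.2 Proof of Theorem 2

Composition with $S^{-1}$ preserves both triangularity and the KL divergence, and it makes the target log-concave. The objective is therefore convex after a change of variables. We exploit this with the comparison argument for hidden convexity from [22, 23].

*Proof.* Let $T:=T^n$. The update $T^+$ minimizes
$$
\langle g,R-T\rangle+\frac1{2\eta}\|R-T\|^2+\sum_k\mathbb E\,H(R_k(Z_{<k},\cdot))
$$
over $R\in\mathcal T$. Since $R_k-T_k$ depends only on $Z_{\le k}$, we have $\langle g,R-T\rangle=\mathbb E[\nabla U(T)\cdot(R-T)]$. The upper Taylor bound for $U$ at $T^+$, minimality, and the lower Taylor bound at $R$ give
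$$
F(T^+)\le F(R)+\Big(\frac L2+\frac1{2\eta}\Big)\|R-T\|^2\le F(R)+\frac1\eta\|R-T\|^2. \tag{6}
$$

Let $Y:=S^{-1}\circ T$, and let $Y^\star$ be the triangular map with $\operatorname{Law}Y^\star(Z)=\mu$. By (1) and invariance of KL under bijections, $F_\mu(Y)=F(T)$ and $F_\mu(Y^\star)=0$. Both maps are square integrable, because their laws have finite KL divergence from the sub-Gaussian law $\mu$.

For $s\in(0,1)$, the map $Y_s:=(1-s)Y+sY^\star$ is triangular, takes values in $D$, and has positive diagonal derivatives. Convexity of $-\log$ and strong convexity of $-\log\mu$ give
$$
F_\mu(Y_s)\le(1-s)F(T)-\frac{s(1-s)}2\|Y-Y^\star\|^2.
$$
The map $R:=S\circ Y_s$ belongs to $\mathcal T$. It satisfies $F(R)=F_\mu(Y_s)$ and $\|R-T\|\le\Lambda s\|Y-Y^\star\|$. Inserting it into (6) yields
$$
F(T^+)\le(1-s)F(T)+s\Big(\frac{\Lambda^2s}\eta-\frac{1-s}2\Big)\|Y-Y^\star\|^2.
$$
The choice $s=\eta/(\eta+2\Lambda^2)$ cancels the last term. ∎

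## 6 A Superpolynomial Lower Bound for IAF Training

### 6.1 Main Separation Result

The constant $\Lambda$ in Theorem 2 cannot be replaced by a polynomial in the dimension, the smoothness and the inverse LSI constants.

**Theorem 3 (Separation).** *Let $h\ge24$ be an integer and $d=2^{h+1}-1$. There are a target $\pi$ on $[-h,h]^d$ and an initial map $T^0$ with $F(T^0)\le1/2$ such that:*

1. *$\pi$ satisfies $\mathrm{LSI}(1/e)$, Assumption 1 with $\alpha=1$, and Assumption 2 with $L=10h^34^h=O(d^2\log^3d)$ and $\Lambda=2^{h^2+1}$.*
2. *Started from the law of $T^0$, (MAF) satisfies $\mathrm{KL}(\rho^n\|\,\pi)\le\frac12(1+\eta)^{-n}$.*
3. *For every $0<\eta\le1/L$, the iterates of both (IAF) and (IAF$'$) satisfy*
$$
F(T^n)\ge0.49\qquad\text{whenever }n\eta\le2^{h^2/4}.
$$

By part 1, Langevin dynamics reflected in the cube decreases KL at the dimension-free rate $2/e$. By part 3 and Theorem 2, the time that (IAF) needs to reach accuracy $1/4$ is $d^{\Theta(\log d)}$.

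### 6.2 Construction of the Target

Let $I=[-h,h]$. Let $\nu_m$ be $\mathcal N(m,1)$ conditioned on $I$, and let $q_m\in\mathcal Q$ push $\gamma$ to $\nu_m$. With $\ell(m):=\log\int e^{my}\nu_0(dy)$, the law $\nu_m$ has mean $\ell'(m)$. Set
$$
K:=2^h,\qquad A:=\frac1{3h^2},\qquad\omega:=\frac KA\le\frac{K^2}4,\qquad f(x):=A(\cos\omega x,\sin\omega x).
$$
Then $|f|=A$ and $|f'|=K$ everywhere. By Appendix A.3, $q_m(z)$ is $1$-Lipschitz in each of $m$ and $z$, and
$$
0\le\ell''\le1,\qquad0\le\ell(m)\le\frac{m^2}2,\qquad\epsilon:=\sup_{|m|\le1}|\ell'(m)-m|\le\frac19K^{-2-h/2}. \tag{7}
$$

Index the coordinates by the nodes of a complete binary tree of depth $h$, in order of increasing depth. The root $o$ has location $m_o:=0$. The children $c_1,c_2$ of a node $v$ have locations $(m_{c_1},m_{c_2}):=f(x_v)$. The target draws each $x_v$ from $\nu_{m_v}$, so
$$
U(x)=\sum_v\Big(\frac{x_v^2}2-m_vx_v+\ell(m_v)\Big).
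$$
The initial map samples the same model with the root location changed to one. Thus $T_v^0=q_{m_v^0}(z_v)$, where $m_o^0=1$ and $(m_{c_1}^0,m_{c_2}^0)=f(T_v^0)$.

Only the law of the root is wrong. In the IAF parameterization, however, moving the root while keeping the other conditionals correct requires depth $k$ to move about $K^k$ times as fast. The two children ensure that this amplification has the same size at every point.

*Proof of Theorem 3, parts 1 and 2.* Each $\nu_m$ satisfies $\mathrm{LSI}(1)$ by (F1), which gives Assumption 1.

Let $\pi^{(j)}$ be the model of depth $j$ with the same $f$ and $I$. Its log-density relative to $\nu_0\otimes\pi^{(j-1)}\otimes\pi^{(j-1)}$ is
$$
f(x_o)\cdot(x_{c_1},x_{c_2})-\ell(m_{c_1})-\ell(m_{c_2}),
$$
where $c_1,c_2$ are the children of the root. The oscillation is at most $2\sqrt2Ah+A^2/2\le1/h$. Applying (F3) and (F2) $h$ times gives $\mathrm{LSI}(1/e)$ for $\pi$.

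For a node $v$ with children $c_1,c_2$,
$$
\partial_vU=x_v-m_v-f'(x_v)\cdot\big(x_{c_i}-\ell'(m_{c_i})\big)_{i=1,2}. \tag{8}
$$
The last term is absent at a leaf. Since $|f''|=3h^2K^2$, the diagonal of $\nabla^2U$ is bounded by $1+K^2+9h^3K^2$. The off-diagonal part has operator norm at most $2K$. Hence $\|\nabla^2U\|_{\rm op}<L$.

Take $\mu$ Gaussian and $S_v=q_{m_v}(z_v)$. Given two noise vectors, let $\zeta_k$ and $\Delta_k$ be the Euclidean distances at depth $k$ between the vectors and between their images. Then $\Delta_0\le\zeta_0$ and $\Delta_k\le K\Delta_{k-1}+\zeta_k$. Young's convolution inequality gives $\operatorname{Lip}(S)\le\sum_{j\le h}K^j\le2K^h$. This proves part 1.

The chain rule gives $F(T^0)=\mathrm{KL}(\nu_1\,\|\,\nu_0)=\int_0^1s\,\ell''(s)\,ds\le1/2$. All conditional gaps after the root vanish initially, and they remain zero under (MAF) by Lemma 3. The root therefore takes the step of Lemma 1 with $p=\nu_0$, which proves part 2. ∎

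### 6.3 A Comparison Principle on the Tree

Fix $\eta\le1/L$. Under either IAF update, $T_v^n$ depends only on the noise along the path from the root to $v$. This follows by induction from (8), because conditioning integrates out the children's noise. For (IAF$'$), we also use that its objective is strictly convex, so that its minimizer is unique.

For an iterate $T$, define
$$
\delta_v:=T_v-T_v^0,\qquad D_v:=\operatorname*{ess\,sup}_{z_v}|\delta_v|,\qquad a_k:=\operatorname*{ess\,sup}\Big(\sum_{\operatorname{depth}v=k}D_v^2\Big)^{1/2}.
$$
Here $D_v$ is a function of the noise at the strict ancestors of $v$. Let $\psi(x):=K^2\min\{\omega^2x^3/6,\,2x\}$ for $x\ge0$. This function is $6K^2$-Lipschitz, and $\psi(x)/x$ is nondecreasing. With the convention $Ka_{-1}:=1$, set
$$
\begin{aligned}
\Gamma_k(a)&:=-(1+K^2)a_k+Ka_{k-1}+Ka_{k+1}+\psi(a_k)+3K^2\epsilon,\qquad0\le k<h,\\
\Gamma_h(a)&:=-a_h+Ka_{h-1}.
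\end{aligned}
$$

**Lemma 4 (Displacement recursion).** *Under (IAF), $a_k^+\le a_k+\eta\Gamma_k(a)$ for every $k$. Under (IAF$'$), the same holds with the $k$-th argument of $\Gamma_k$ replaced by $a_k^+$.*

*Proof.* We first decompose the gradient. Let $v$ have children $c_1,c_2$, and let $\bar\delta_v:=(\mathbb E[\delta_{c_i}\mid Z_{\le v}])_{i=1,2}$. Then $\mathbb E[T_{c_i}\mid Z_{\le v}]=\ell'(m^0_{c_i})+\bar\delta_{v,i}$. The definition of $f$ gives
$$
f'(x+\delta)\cdot\big(f(x+\delta)-f(x)\big)=K^2\,\frac{\sin\omega\delta}{\omega}.
$$
Inserting these identities into (8) and using (7), we obtain
$$
g_v-(T_v^0-m_v^0)=\delta_v-(m_v-m_v^0)+K^2\frac{\sin\omega\delta_v}\omega-f'(T_v)\cdot\bar\delta_v+e_v,\qquad|e_v|\le3K\epsilon,
$$
where $m_v$ is evaluated at $T$. Write the right side as $\kappa\delta_v-r_v$ with $\kappa:=1+K^2$. Then
$$
|r_v|\le|m_v-m_v^0|+K\big(D_{c_1}^2+D_{c_2}^2\big)^{1/2}+\psi(D_v)+3K\epsilon. \tag{9}
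$$
At a leaf, the same decomposition holds with $\kappa:=1$ and $r_v=m_v-m_v^0$.

We next apply the maximum principle. By the Gibbs principle, $q_m$ minimizes $H(q)+\frac12\|q-m\|^2_{L^2(\gamma)}$. Hence $m-q_m\in\partial H(q_m)$, and for every $s>0$,
$$
T_v^0=P_s\big(T_v^0-s(T_v^0-m_v^0)\big). \tag{10}
$$
For (IAF), take $s=\eta$ and apply Lemma 2. Since $\eta\kappa\le1$,
$$
D_v^+\le(1-\eta\kappa)D_v+\eta\operatorname*{ess\,sup}_{z_v}|r_v|. \tag{11}
$$

Now take the Euclidean norm over the nodes of depth $k$, and bound the four terms of (9).

- The first contributes at most $Ka_{k-1}$, because $f$ is $K$-Lipschitz. At the root it equals one.
- In the second, $D_{c_1}^2+D_{c_2}^2$ depends on no noise variable of depth $k$ other than $z_v$. The sum of the separate essential suprema therefore equals the essential supremum of the sum. The contribution is at most $Ka_{k+1}$.
- The third contributes at most $\psi(a_k)$, because $D_v\le a_k$ and $\psi(x)/x$ is nondecreasing.
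- The fourth contributes at most $3K\epsilon\,2^{k/2}\le3K^2\epsilon$.

This proves the claim for (IAF).

For (IAF$'$), let $\hat g_v$ and $\hat r_v$ denote $g_v$ and $r_v$ with $T_v$ alone replaced by $T_v^+$. The optimality condition states that, for every $s>0$,
$$
T_v^+=P_s\Big(T_v^+-s\hat g_v-\frac s\eta(T_v^+-T_v)\Big).
$$
Choose $s=\eta/(1+\eta\kappa)$. The argument of $P_s$ then differs from the one in (10) by $(\delta_v+\eta\hat r_v)/(1+\eta\kappa)$. Lemma 2 gives
$$
(1+\eta\kappa)D_v^+\le D_v+\eta\operatorname*{ess\,sup}_{z_v}|\hat r_v|.
$$
The bound (9) holds for $\hat r_v$ with $\psi(D_v^+)$ in place of $\psi(D_v)$. Taking norms as before completes the proof. ∎

### 6.4 Proof of the Lower Bound

We dominate the displacements by a static profile concentrated at the root plus a slowly growing profile concentrated at the leaves:
$$
b_k(t):=u_k+tw_k,\qquad u_k:=2K^{-2-k/2},\qquad w_k:=K^{k-3h/2}.
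$$

**Lemma 5 (Supersolution).** *For $0\le t\le K^{h/4}$ and every $k$, we have $\Gamma_k(b(t))\le w_k$.*

*Proof.* The part of $\Gamma_k$ that is linear in $(a_0,\dots,a_h)$ vanishes on $w$ for $1\le k\le h$, and equals $-w_0$ for $k=0$. At the leaves, this gives
$$
\Gamma_h(b(t))\le Ku_{h-1}=2K^{-(h+1)/2}\le w_h.
$$
For $1\le k<h$, the linear part applied to $u$ is $(-1-K^2+K^{3/2}+K^{1/2})u_k$. For $k=0$, including the source term $1=K^2u_0/2$, it is $(-1-K^2/2+K^{1/2})u_0$. Both are at most $-K^2u_k/3$.

By (7), $3K^2\epsilon\le K^2u_k/6$. Finally, we use $\omega\le K^2/4$, $u_k^2\le4K^{-4}$, $w_k^2\le K^{-h}$ and $t^3\le K^{3h/4}\le K^{h-6}$ to obtain
$$
\psi(b_k(t))\le\frac23K^2\omega^2\big(u_k^3+t^3w_k^3\big)\le\frac{K^2u_k}6+w_k.
$$
Adding the three bounds proves the lemma. ∎

*Proof of Theorem 3, part 3.* We show by induction that $a^n\le b(n\eta)$ componentwise whenever $n\eta\le K^{h/4}=2^{h^2/4}$. Initially $a^0=0$. Let $t=n\eta$, suppose that $a^n\le b(t)$, and assume $t+\eta\le K^{h/4}$.

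For (IAF), the map $a\mapsto a+\eta\Gamma(a)$ preserves order because $\eta(1+K^2)\le1$. Lemmas 4 and 5 give $a^{n+1}\le b(t)+\eta w=b(t+\eta)$.

For (IAF$'$), fix $k$. Let $J(x):=x-\eta\Gamma_k(\tilde b)$, where $\tilde b$ is $b(t+\eta)$ with its $k$-th entry replaced by $x$. Since $6\eta K^2<1$, $J$ is strictly increasing. The function $\Gamma_k$ is nondecreasing in its other arguments, so Lemmas 4 and 5 give
$$
J(a_k^{n+1})\le a_k^n\le b_k(t)\le J(b_k(t+\eta)).
$$
This completes the induction.

At the root, we conclude that $|T_o^n-T_o^0|\le b_0(n\eta)\le3K^{-2}$ almost surely. Hence $\mathbb E\,T_o^n\ge\ell'(1)-3K^{-2}\ge0.99$. The root has law $\nu_0$ under $\pi$, so the Gibbs principle with test function $x_o$ gives
$$
F(T^n)\ge\mathbb E\,T_o^n-\ell(1)\ge0.49. \qquad\blacksquare
$$

## 7 Concluding Remarks

Reverse-KL training of unrestricted autoregressive flows converges globally without log-concavity in both parameterizations. Conditioning on the sample gives a nearly linear training time under one-dimensional LSIs. Conditioning on the noise can require superpolynomial time, even when the target is easy for Langevin dynamics.

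Theorem 1 does not give a polynomial-time sampler, because its update is exact even at prefixes of exponentially small probability. The effect of estimating updates from samples, or of restricting them to finite networks, remains to be understood. Theorem 3 uses a particular warm start and is quasi-polynomial. We do not know whether an exponential lower bound holds under the same assumptions.

## Appendix A. Elementary Facts

### A.1 Change of Variables

Let $q$ be nondecreasing. For every Lebesgue-null Borel set $N$, we have $\int_{q^{-1}(N)}q'=0$. Hence $q_\#\gamma$ has a density if $q'>0$ almost everywhere. Conversely, suppose it has a density $\sigma$. Differentiating $\sigma((-\infty,q(z)])=\gamma((-\infty,z])$ gives $\sigma(q(z))q'(z)=\varphi(z)$ almost everywhere, so $q'>0$ almost everywhere.

It follows that $H(q)-c_0=\int\sigma\log\sigma$ on $\mathcal Q$, with both sides infinite when no density exists. Weak lower semicontinuity of negative entropy gives lower semicontinuity of $H$. Convexity follows from that of $-\log$.

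For a triangular map with positive diagonal derivatives, $Y_{<k}$ determines $Z_{<k}$ almost surely. Applying the one-dimensional identity to each conditional law gives (1).

### A.2 Measurability of the MAF Update

Suppose that the current layers are Borel and their gaps are bounded. The objective in (MAF) is then jointly Borel in the prefix and in $\sigma=q_\#\gamma$. By (3), it is lower semicontinuous in $\sigma$ on the compact metric space of laws on $I$. A function with these properties has a Borel selection of minimizers [24]. The minimizer is unique, so the updated layers are Borel.

### A.3 Truncated Gaussians

The law $\nu_m$ is $1$-strongly log-concave, so $q_m$ is $1$-Lipschitz by Caffarelli's contraction theorem [25]. Consequently, $\ell''(m)=\operatorname{Var}(\nu_m)\le1$. Since $\ell(0)=\ell'(0)=0$, we get $0\le\ell(m)\le m^2/2$.

The quantile $q_m(z)$ is nondecreasing in $m$, because the family has monotone likelihood ratios. The difference $q_m(z)-m$ is a quantile of $\gamma$ conditioned on $[-h-m,h-m]$, so it is nonincreasing in $m$. Thus $q_m(z)$ is $1$-Lipschitz in $m$.

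Finally, for $|m|\le1$,
$$
|\ell'(m)-m|=\frac{|\varphi(h+m)-\varphi(h-m)|}{\gamma([-h-m,h-m])}\le e^{-(h-1)^2/2}.
$$
For $h\ge24$, this is at most $2^{-2h-h^2/2}/9$, which proves (7).
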